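\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathfrak{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}

\title{Optimal Conditioning of Unconstrained Parameterizations of Causal Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roy, McElroy and Linton fit causal time series models by writing the parameters as functions of unrestricted pre-parameters. We study how well conditioned the Fisher information of such pre-parameters can be near the causal boundary. Fix $m$ and $p$, and consider Gaussian $m$-variate VAR$(p)$ processes whose roots have modulus at most $1-\delta$ and whose coefficients, innovation variance and inverse innovation variance are bounded. In the original, constrained coordinates the worst condition number is of order $\delta^{-(2mp-1)}$.

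For $m\ge2$ we prove that the exponent is at least $2mp$ for every continuously differentiable pre-parameterization that has a closed form, in the broad sense of being definable in an o-minimal structure. Finitely many discrete labels are allowed. So are redundant pre-parameters, for which conditioning is measured at a preimage of least norm, across the fibre. An explicit analytic bijection attains the exponent $2mp$. For $m=1$ and $p\ge2$ the optimal exponent is $2$, whatever the order, and the same map attains it. For $m\ge2$ and an arbitrary diffeomorphism from Euclidean space, with no closed form assumed, the exponent still exceeds $mp/2$.\\
\\
\noindent{\bf keywords}: Condition number; Fisher information; Schur stability; reparameterization; length--area method
\end{abstract}

\section{Introduction}

This article finds the price, in numerical conditioning, of removing the causality constraint from a vector autoregression (VAR) by a change of parameters. We prove a lower bound that applies to all smooth closed-form parameterizations at once, and we give a parameterization that attains it up to logarithmic factors. For two or more series the best worst-case exponent is proportional to the dimension times the order. For a single series of order at least two it does not depend on the order.

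Roy, McElroy and Linton \cite{rml} describe causal invertible vector autoregressive moving average (VARMA) models through positive definite block Toeplitz matrices. They then pass to unrestricted real numbers and a few binary labels, which they call pre-parameters, and they run a general purpose optimizer or a random walk sampler on these. They report improved numerical stability near the causal boundary, and they recommend parameter transformation as a general way of handling complicated constraints. This raises the question of how well such a transformation can possibly behave near that boundary. A natural measure is the condition number $\kappa$ of the Fisher information of the pre-parameters. It is the squared aspect ratio of the likelihood contours in large samples. Gradient ascent on the expected log-likelihood, with the best constant step, has local contraction factor $(\kappa-1)/(\kappa+1)$.

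Many unconstrained parameterizations are available. For a single series they are usually based on partial autocorrelations \cite{bns,jones,monahan}. The matrix theory is developed in \cite{whittle63,mvk,dgk}, and Ansley and Kohn \cite{ak} used it to enforce causality. Heaps \cite{heaps} gave a symmetric version of their map, together with a polar form of the map in \cite{rml} that needs no labels. Paulin and Elvira \cite{pe} recently used coordinates of this kind for gradient based fitting of large VARMA models. On the negative side, it is classical that curvature can prevent any reparameterization from making the information exactly constant \cite{holland}. It is also known that solutions of Stein equations, which give the information of a VAR in its original coordinates, can be very badly conditioned \cite{mr}. We know of no earlier lower bound on the growth of $\kappa$ that holds across parameterizations of these models, and of no proof that any parameterization is optimal.

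Let the roots have modulus at most $1-\delta$, and keep the coefficients, the innovation variance and its inverse bounded. Suppose that the stationary variance is $O(\delta^{1-2\ell})$, as it is for a process that is nearly integrated of order $\ell$. Here $1\le\ell\le mp$, and $\ell=mp$ imposes no restriction. The exponents $\alpha$ in the worst-case growth $\kappa\approx\delta^{-\alpha}$, defined precisely in Section~2, are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $m\ge2$ & $m=1,\ p\ge2$\\
\hline
Original (constrained) coordinates & $2\ell-1$ & $2\ell-1$\\
Best smooth closed-form pre-parameterization & $2\ell$ & $2$\\
\hline
\end{tabular}
\end{center}
Thus for several series no such transformation recovers any of the ill-conditioning of the original coordinates, and removing the constraint costs one further power of $\delta$. One map is optimal for all $\ell$ simultaneously. The maps of \cite{rml,heaps} are not optimal for $m=p=2$ and $\ell=1$. For arbitrary diffeomorphisms and $m\ge2$ we obtain a smaller lower bound, which we do not claim to be sharp.

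The lower bounds use the length--area method of quasiconformal mapping theory \cite{vaisala}, applied to a normal form for the Fisher metric near the boundary. The optimal map is assembled from classical pieces: the normalized multichannel lattice recursion \cite{gm,mvk,dgk}, the matrix logarithm of a covariance \cite{lh}, and a matrix version of the hyperbolic tangent used by Jones \cite{jones}. Our contribution there is the two-sided estimate of its information.

\section{Causal VAR Process and Its Information}

This section fixes the model and the quantity to be bounded. Moving average terms are treated in Section~5.

\subsection{Background}

Let $\{X_t\}$ be the stationary $m$-variate process satisfying
\[
\Phi(B)X_t=Z_t,\qquad \Phi(z)=1_m-\Phi_1z-\cdots-\Phi_pz^p,
\]
where $B$ is the back-shift operator and the $Z_t$ are independent $N(0,\Sigma)$. Put $N=mp$ and assume $N\ge2$. The \emph{roots} $\lambda_1,\ldots,\lambda_N$ are the zeros of $\det\tilde\Phi(z)$, where $\tilde\Phi(z)=z^p\Phi(z^{-1})$. As in \cite{rml}, $\mathfrak S^m_p$ denotes the set of coefficient sequences with all roots in the open unit disc, and $\mathscr S^m_{++}$ denotes the positive definite matrices. The parameter $\theta=(\Phi,\Sigma)$ ranges over the open set
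\[
\PP=\mathfrak S^m_p\times\mathscr S^m_{++}\subset\R^d,\qquad d=m^2p+\tbinom{m+1}{2}.
\]
Write $\Gamma(j)=\mathbb E[X_tX_{t-j}']$, and let $\Gamma_j$ be the block Toeplitz covariance matrix of $(X_t,\ldots,X_{t-j})$.

We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a function on the unit circle, $\|A\|_2^2=(2\pi)^{-1}\int_{-\pi}^{\pi}|A(e^{i\omega})|^2d\omega$. Inequalities between Hermitian matrices refer to the Loewner order, and a dot denotes the derivative along a curve of parameters. The constants implied by $\lesssim$ and $\asymp$ may depend on $m$, $p$ and the bound $K$ below, but never on $\delta$.

Let $f=\Phi^{-1}\Sigma(\Phi^{-1})^*$ be the spectral density, up to the factor $2\pi$. The Fisher information per observation $\mathcal I(\theta)$ is the matrix of the quadratic form \cite{whittle53}
\begin{equation}\label{fisher}
\begin{split}
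g(\dot\theta)&=\tfrac12\|f^{-1/2}\dot ff^{-1/2}\|_2^2\\
&=\|\Sigma^{-1/2}\dot\Phi(z)\Phi(z)^{-1}\Sigma^{1/2}\|_2^2+\tfrac12|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}|^2 .
\end{split}
\end{equation}
Its coefficient block is $\Gamma_{p-1}\otimes\Sigma^{-1}$, so $\mathcal I$ is a rational function of $\theta$.

For $0<\delta<1$, $K\ge1$ and $1\le\ell\le N$, let $\PP_\ell(\delta,K)$ be the set of $\theta\in\PP$ with
\begin{equation}\label{class}
\max_i|\lambda_i|\le1-\delta,\qquad \|\Phi_j\|,\|\Sigma\|,\|\Sigma^{-1}\|\le K,\qquad \|\Gamma(0)\|\le K\delta^{1-2\ell}.
\end{equation}
The first condition gives $\|1/\det\Phi\|_2^2\le\delta^{-2(N-1)}(1-|\lambda_1|^2)^{-1}\le\delta^{1-2N}$. Hence for $\ell=N$ the third condition follows from the others after enlarging $K$. On these sets $f\gtrsim1_m$, so the condition number of $\mathcal I(\theta)$ is of order $\|\Gamma(0)\|$. This gives the first row of the table in Section~1. The order $\delta^{1-2\ell}$ is attained by $\Phi(z)=(1-(1-\delta)z)^\ell$ when $m=1$, and by the processes of Section~4.1 when $m\ge2$.

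\subsection{Pre-parameterizations and their conditioning}

A \emph{pre-parameterization} is a $C^1$ map
\[
F:\R^r\times\mathcal E\to\PP,\qquad r\ge d,\quad \mathcal E\text{ a finite set of labels},
\]
whose image misses at most a Lebesgue null subset of $\PP$. The information of the real pre-parameters at $(x,\epsilon)$ is $DF'\,\mathcal I\,DF$. It has rank at most $d$. Denote its $d$ largest eigenvalues by $\mu_1^2\ge\cdots\ge\mu_d^2$, and put $\kappa(x,\epsilon)=\mu_1^2/\mu_d^2$, with the value $\infty$ if $\mu_d=0$. The $r-d$ zero eigenvalues forced by redundancy are therefore ignored. Define
\[
\kappa_F(\theta)=\inf\{\kappa(x,\epsilon):(x,\epsilon)\text{ minimizes }|x|\text{ over }F^{-1}(\theta)\},
\]
with $\kappa_F=\infty$ off the image. For an injective map with $r=d$ this is the ordinary condition number. For a redundant map it is evaluated at the representation preferred by a ridge penalty or a centred isotropic normal prior. The \emph{exponent} of $F$ is
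\[
\alpha_\ell(F)=\sup_{K>1}\ \limsup_{\delta\to0}\ \frac{\log\esssup\{\kappa_F(\theta):\theta\in\PP_\ell(\delta,K)\}}{\log(1/\delta)} .
\]

We say that $F$ has a \emph{closed form} if it is definable in an o-minimal expansion of the real field \cite{vdd}. By \cite{wilkie,dmm}, this includes every map built in finitely many steps from arithmetic, $\exp$, $\log$, $\arctan$ and analytic functions restricted to compact boxes. Matrix square roots, Cholesky factors, exponentials of symmetric matrices and inverse functions may be used along the way. The maps of \cite{rml,ak,heaps,pe} have closed forms when $\Sigma$ is given log-Cholesky or matrix-logarithm coordinates. What is excluded is unlimited oscillation, such as that of the sine on the whole line.

\section{First order vector autoregression}

The mechanism can be seen in the bivariate example of \cite[Section~3.2]{rml},
\[
\Phi_1=\begin{pmatrix}1-\delta&0\\2&1-\delta\end{pmatrix},\qquad\Sigma=1_2 .
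\]
The two series have variances $\gamma_1\asymp\delta^{-1}$ and $\gamma_2\asymp\delta^{-3}$, so $\ell=2$. Replace $X_{t,1}$ by $X_{t,1}+(\tau-\delta/2)X_{t,2}$, where $0<\tau<1$. This gives a surface of causal VAR$(1)$ processes. Information is invariant under a fixed linear transformation of the data, so \eqref{fisher} yields, for small $\delta$,
\[
g=4\gamma_1(\dot\tau-\dot\delta)^2+4\gamma_2\dot\tau^2+(\dot\tau-\dot\delta/2)^2\ \asymp\ \delta^{-1}\dot\delta^2+\delta^{-3}\dot\tau^2 .
\]
Halving $\delta$ is a step of Fisher length about $\delta^{1/2}$. Crossing the surface in the $\tau$ direction has length about $\delta^{-3/2}$.

The following reasoning is only motivation. In the pre-parameter space the surface must run off to infinity as $\delta\to0$. Unless it is badly crumpled, the halving steps cannot all be much shorter there than the crossings. Lengths are then distorted by about $\delta^{-2}$, which suggests $\kappa\approx\delta^{-4}$, against $\delta^{-3}$ in the original coordinates. The next section proves the general statement.

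\section{Conditioning of Causal VAR$(p)$ Parameterizations}

\subsection{The information near the boundary}

Suppose first that $m\ge2$. Let $\chi$ be a real monic polynomial of degree $N$. Let $v=(1,v_2,\ldots,v_m)'$ be a vector of real polynomials of degree less than $N$, and put $v^0=(1,z^p,\ldots,z^{(m-1)p})'$. We use $(\chi,v)$ as coordinates for $\Phi$.

\begin{proposition}\label{prop:normal}
There are bounded open boxes $\mathcal V$ about $v^0$ and $\mathcal S\subset\mathscr S^m_{++}$ about $1_m$ with the following properties. If all zeros of $\chi$ lie in the open unit disc and $v\in\mathcal V$, then exactly one coefficient sequence $\Phi$ satisfies $\tilde\Phi v\equiv0\pmod\chi$, and it has $\det\tilde\Phi=\chi$. The map $(\chi,v)\mapsto\Phi$ is a rational diffeomorphism onto an open subset of $\mathfrak S^m_p$. Uniformly in such $\chi$, $v$ and in $\Sigma\in\mathcal S$,
\begin{equation}\label{normal}
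g\asymp\|\dot\chi/\chi\|_2^2+\sum_{i=2}^m\|\dot v_i/\chi\|_2^2+|\dot\Sigma|^2,\qquad \|\Gamma(0)\|\asymp\|1/\chi\|_2^2 .
\end{equation}
\end{proposition}

We now choose curves that end on the causal boundary. Put $\delta_0=1/(4N)$, and let $0<\delta<\delta_0$, $y_1=1$ and $i<y_i<i+\frac12$ for $2\le i\le N$.

For $m\ge2$ and $1\le\ell\le N$, let $\chi$ have the zeros
\[
\lambda_i=1-\delta y_i\quad(i\le\ell),\qquad\lambda_i=\delta_0y_i\quad(i>\ell).
\]
Put $\zeta=(y_2,\ldots,y_N,v,\Sigma)$ with $v\in\mathcal V$ and $\Sigma\in\mathcal S$. Let $\tau$ denote one particular coordinate of $\zeta$, the constant coefficient of $v_2$.

For $m=1$ we need only $\ell=1$. Take
\[
\tilde\Phi(z)=\{z^2-2(1-\delta)\tau z+(1-\delta)^2\}\prod_{i=3}^p(z-\delta_0y_i),
\]
and put $\zeta=(\tau,y_3,\ldots,y_p,\Sigma)$ with $0<\tau<\frac12$ and $1<\Sigma<2$.

In both cases $\zeta$ ranges over an open box $\mathcal Z\subset\R^{d-1}$. We write $\theta(\delta,\zeta)$ for the resulting parameter and call $\delta\mapsto\theta(\delta,\zeta)$ a \emph{ray of order $\ell$}.

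\begin{proposition}\label{prop:rays}
The map $(\delta,\zeta)\mapsto\theta(\delta,\zeta)$ is a rational diffeomorphism of $(0,\delta_0)\times\mathcal Z$ onto an open subset of $\PP$. It satisfies $\|\Gamma(0)\|\asymp\delta^{1-2\ell}$, and $\theta(\delta,\zeta)\in\PP_\ell(\delta,K)$ for some fixed $K$. When only $\delta$ and $\tau$ vary,
\begin{equation}\label{surface}
g\asymp\delta^{-1}\dot\delta^2+\delta^{1-2\ell}\dot\tau^2 .
\end{equation}
For $m\ge2$, the volume element of $g$ is $\asymp\delta^{-b}\,d\delta\,d\zeta$, where $2b=(m-1)\ell^2-\ell+2$.
\end{proposition}

\subsection{Lower bounds}

The lower bounds hold along almost every ray, so they do not come from an exceptional null set of parameters.

\begin{thm}\label{thm:closed}
Let $F$ be a pre-parameterization with a closed form. For the rays of order $\ell$ defined above and almost every $\zeta\in\mathcal Z$,
\begin{equation}\label{diverge}
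\int_0^{\delta_0}\big\{\delta^{2\ell}\,\kappa_F(\theta(\delta,\zeta))\big\}^{1/2}\,\frac{d\delta}{\delta}=\infty .
\end{equation}
The same holds with any smaller positive upper limit of integration. In particular,
\[
\limsup_{\delta\to0}\ \delta^{2\ell}\log^3(1/\delta)\,\kappa_F(\theta(\delta,\zeta))=\infty .
\]
\end{thm}

\begin{thm}\label{thm:smooth}
Let $m\ge2$, and let $F:\R^d\to\PP$ be any $C^1$ diffeomorphism. Then the conclusions of Theorem~\ref{thm:closed} hold with $2\ell$ replaced by
\[
\beta_\ell=1+\frac{(m-1)\ell^2-\ell+1}{d-1}.
\]
Moreover $\beta_1>1$ and $\beta_{mp}>mp/2$.
\end{thm}

The original coordinates have exponent $1$ when $\ell=1$. So even at a simple near-unit root, every diffeomorphism from Euclidean space is worse conditioned than they are.

\subsection{An optimal parameterization}

The pre-parameters are $x=(Y,W_1,\ldots,W_p)$, where $Y$ is a symmetric $m\times m$ matrix and the $W_j$ are arbitrary $m\times m$ matrices. There are $d$ of them, and there are no labels. Write
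\[
\hat W=\begin{pmatrix}0&W\\W'&0\end{pmatrix}.
\]

\noindent{\bf Algorithm for computing $(\Phi,\Sigma)=F_*(Y,W_1,\ldots,W_p)$}
\begin{enumerate}
\item Set $a_0(z)=b_0(z)=\exp(-Y)$.
\item For $j=1,\ldots,p$, compute the $m\times m$ matrix polynomials
\[
\begin{pmatrix}a_j(z)\\b_j(z)\end{pmatrix}=\exp(-\hat W_j)\begin{pmatrix}a_{j-1}(z)\\z\,b_{j-1}(z)\end{pmatrix}.
\]
\item Return $\Phi(z)=a_p(0)^{-1}a_p(z)$ and $\Sigma=\{a_p(0)'a_p(0)\}^{-1}$.
\end{enumerate}
Here $2Y=\log\Gamma(0)$. The matrix $W_j$ is a partial autocorrelation matrix with Fisher's $z$-transformation applied to its singular values. In contrast to \cite{rml,ak,heaps}, the stationary variance is a free parameter and $\Sigma$ is derived from it.

\begin{thm}\label{thm:upper}
The map $F_*$ is an analytic diffeomorphism of $\R^d$ onto $\PP$ and has a closed form. If $F_*(x)\in\PP_\ell(\delta,K)$, then
\begin{equation}\label{twosided}
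\frac{\delta}{\log^2(2/\delta)}\,|\dot x|^2\ \lesssim\ g(DF_*\,\dot x)\ \lesssim\ \delta^{1-2\ell}\,|\dot x|^2 .
\end{equation}
If $m=1$, then $\delta|\dot x|^2\lesssim g(DF_*\,\dot x)\lesssim\delta^{-1}|\dot x|^2$ for every $\ell$.
\end{thm}

Combining the bounds gives the main result.

\begin{thm}\label{thm:main}
Let $1\le\ell\le mp$. Over all pre-parameterizations $F$ with a closed form,
\[
\min_F\alpha_\ell(F)=\alpha_\ell(F_*)=\begin{cases}2\ell,&m\ge2,\\2,&m=1,\ p\ge2.\end{cases}
\]
For $m\ge2$, every $C^1$ diffeomorphism $F:\R^d\to\PP$ has $\alpha_\ell(F)\ge\beta_\ell$.
\end{thm}

\begin{remark}
The exact information in $n\ge p$ consecutive observations is
\[
(n-p)\,g+\tfrac12|\Gamma_{p-1}^{-1/2}\dot\Gamma_{p-1}\Gamma_{p-1}^{-1/2}|^2 .
\]
By \eqref{eta} and \eqref{loewner} in the Appendix, the second term is $\lesssim g/\delta$. The exact information is therefore $\asymp ng$ whenever $n-p\ge1/(2\delta)$, and its condition number is of the same order as $\kappa$. This includes the regime $\delta=1/n$ considered in \cite{rml}, once $n\ge2p$.
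\end{remark}

\subsection{Comparison with existing parameterizations}

In the coordinates of \cite{rml}, $\kappa$ is unbounded even far from the boundary. If all their matrices $V_j$ equal $e^t1_m$, then $\Phi$ and $d\Phi/dt$ tend to zero as $t\to-\infty$, while the information for $\Sigma$ is unchanged. The polar form and the symmetric Ansley--Kohn map of \cite{heaps} are diffeomorphisms and do not have this defect. The following example shows that they are still not optimal.

Take $m=p=2$, $\Sigma=1_2$, $\Phi_1=0$ and $\Phi_2=\diag(0,\rho)$, where $\rho=(1-\delta)^2$. Then $\Gamma(0)=\diag(1,\gamma)$ with $\gamma=(1-\rho^2)^{-1}\asymp\delta^{-1}$. For both maps the lag one pre-parameter is $0$ and the lag two pre-parameter is $\diag(0,\rho\gamma^{1/2})$. Since $d(\rho\gamma^{1/2})/d\rho=\gamma^{3/2}$, moving this last entry at unit speed gives $g=\gamma^{-2}$.

Let $E_{ik}$ denote the matrix units. Moving the appropriate off-diagonal entry of the lag one pre-parameter at unit speed gives $\dot\Gamma(1)=\gamma^{1/2}E_{12}$, and leaves the prediction variances and $\Phi_2$ unchanged to first order. Whittle's recursion $\Phi_1=\{\Gamma(1)-\Phi_2\Gamma(1)'\}\Gamma(0)^{-1}$ then gives
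\[
\dot\Phi_1=\gamma^{-1/2}E_{12}-\rho\gamma^{1/2}E_{21},\qquad g=1+\rho^2\gamma=\gamma .
\]
Hence $\kappa\ge\gamma^3$. By continuity both maps have $\alpha_1\ge3$, whereas $\alpha_1(F_*)=2$.

\section{Moving average components}

For the model $\Phi(B)X_t=\Theta(B)Z_t$ the parameter space is $\mathfrak S^m_p\times\mathfrak S^m_q\times\mathscr S^m_{++}$, and the first line of \eqref{fisher} becomes
\begin{equation}\label{varma}
g=\|\Sigma^{-1/2}\Theta^{-1}(\dot\Theta-\dot\Phi\Phi^{-1}\Theta)\Sigma^{1/2}\|_2^2+\tfrac12|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}|^2 .
\end{equation}
Pre-parameterizations and $\kappa_F$ are defined as before, with $d$ increased by $m^2q$. A mixed model has singular information at unidentified points, so an upper bound must exclude their neighbourhood.

\begin{proposition}\label{prop:varma}
\begin{enumerate}
\item[(a)] The map $(\Theta(z),\Sigma)\mapsto(\Theta(z)',\Sigma^{-1})$ is a Fisher isometry from the invertible VMA$(q)$ model onto the causal VAR$(q)$ model. For $mq\ge2$ it transfers Theorems~\ref{thm:closed}--\ref{thm:main} to pure moving averages.
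\item[(b)] In the VARMA$(p,q)$ model with $mp\ge2$, Theorem~\ref{thm:closed} holds along the curves on which $(\Phi,\Sigma)=\theta(\delta,\zeta)$ and $\Theta$ is fixed, for almost every $(\zeta,\Theta)$.
\item[(c)] Let $F$ be the product of $F_*$ with a $C^1$ diffeomorphism $\R^{m^2q}\to\mathfrak S^m_q$. Then $F$ satisfies the inequalities of Theorem~\ref{thm:upper} wherever $(\Phi,\Sigma)\in\PP_\ell(\delta,K)$, $\mathcal I\ge K^{-1}1_d$, and $\Theta$ lies in a fixed compact subset of $\mathfrak S^m_q$. The constants depend on that subset.
\end{enumerate}
\end{proposition}

\section{Discussion}

Parameter transformation removes the causality constraint. For two or more series, no smooth closed-form transformation can also remove the ill-conditioning near the boundary. The difference from the univariate case is visible in \eqref{normal}. The first term measures the motion of the roots, and Theorem~\ref{thm:upper} with $m=1$ shows that suitable coordinates keep its exponent bounded. The terms in $\dot v_i$ measure how the persistent component loads on the different series. They carry information of order $\delta^{1-2\ell}$ over a range of fixed size, and they are absent when $m=1$.

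The bounds concern a single parameterization chosen before $\theta$ is known, which may include a fixed linear preconditioner. They do not limit Fisher scoring or methods that adapt a preconditioner to the current point, and they give a reason to use such methods. Maps that are not $C^1$ on the whole space, such as the spectral radius rescaling of \cite{hjww}, are not covered. We have not determined the optimal exponent for arbitrary diffeomorphisms, which lies between $\beta_\ell$ and $2\ell$ when $m\ge2$. Nor have we determined the optimal logarithmic factor or the dependence of the constants on $m$ and $p$.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\section*{Appendix: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
For $v=v^0$, the polynomials $z^jv_i$ with $0\le j<p$ and $1\le i\le m$ are $1,z,\ldots,z^{N-1}$. They form a basis modulo every $\chi$. The monic $\chi$ with zeros in the closed unit disc form a compact set. Hence, if $\mathcal V$ is small, the $z^jv_i$ form a basis modulo $\chi$ for all such $\chi$ and all $v$ in the closure of $\mathcal V$. Row $k$ of the congruence $\tilde\Phi v\equiv0$ expands $z^pv_k$ in this basis. So $\Phi$ exists, is unique, and is a rational function of $(\chi,v)$ with no pole on this compact set. Choose $\mathcal S$ with compact closure in $\mathscr S^m_{++}$.

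With $e_1,\ldots,e_m$ the coordinate vectors, define the polynomial matrices
\[
V=[v,e_2,\ldots,e_m],\quad\Lambda=\diag(\chi,1,\ldots,1),\quad U=[\tilde\Phi v/\chi,\tilde\Phi e_2,\ldots,\tilde\Phi e_m].
\]
Then $\det V=1$ and $\tilde\Phi=U\Lambda V^{-1}$, so $\det\tilde\Phi=\chi\det U$. Both $\det\tilde\Phi$ and $\chi$ are monic of degree $N$. Hence they are equal and $\det U=1$. By compactness, $U^{\pm1}$ and $V^{\pm1}$ are uniformly bounded on the unit circle, and $\|\dot U\|_2\lesssim\|\dot\chi\|_2+\|\dot v\|_2$. Since $|\chi|\le2^N$ on the circle, we obtain $\|\Gamma(0)\|\asymp\|\tilde\Phi^{-1}\|_2^2\asymp\|1/\chi\|_2^2$.

We have $\dot V=\dot ve_1'$. The first component of $\dot v$ is zero, so $\Lambda V^{-1}\dot v=\dot v$. Therefore
\begin{align*}
U^{-1}\dot{\tilde\Phi}\,\tilde\Phi^{-1}U&=U^{-1}\dot U+\dot\Lambda\Lambda^{-1}-\Lambda V^{-1}\dot V\Lambda^{-1}\\
&=U^{-1}\dot U+\chi^{-1}(\dot\chi e_1-\dot v)e_1' .
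\end{align*}
The first term is a polynomial. The second is strictly proper with poles inside the disc, so its expansion on the circle contains only negative powers of $z$. The two terms are thus orthogonal. The squared norm of the second is $\|\dot\chi/\chi\|_2^2+\sum_i\|\dot v_i/\chi\|_2^2$. That of the first is at most a constant times this, again because $|\chi|\le2^N$. As $\|\dot{\tilde\Phi}\tilde\Phi^{-1}\|_2=\|\dot\Phi\Phi^{-1}\|_2$, formula \eqref{fisher} gives \eqref{normal}.

By \eqref{normal} the map is an immersion between spaces of equal dimension $mN$. It is also injective. Indeed $\Phi$ determines $\chi$, and if $v$ and $\bar v$ give the same $\Phi$, then $U(\bar v-v)=\tilde\Phi(\bar v-v)\equiv0\pmod\chi$. Since $U^{-1}$ is a polynomial matrix, this forces $\bar v=v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rays}]
In both cases the roots are distinct, and they determine $\delta$, the $y_i$ and, for $m=1$, $\tau$. Their largest modulus is $1-\delta$.

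Let $m\ge2$. The Jacobian of $(\delta,y)\mapsto\lambda$ has modulus $\delta^{\ell-1}\delta_0^{N-\ell}$. The Jacobian of $\lambda\mapsto\chi$ has modulus $\prod_{i<k}|\lambda_i-\lambda_k|\asymp\delta^{\ell(\ell-1)/2}$. With Proposition~\ref{prop:normal}, this proves that the map is a diffeomorphism. For $|\omega|\le\pi$ we have $|\chi(e^{i\omega})|\asymp(\delta+|\omega|)^\ell$, and so $\|1/\chi\|_2^2\asymp\delta^{1-2\ell}$. Also
\[
\|\partial_\delta\chi/\chi\|_2^2=\Big\|\sum_{i\le\ell}\frac{y_i}{z-\lambda_i}\Big\|_2^2=\sum_{i,k\le\ell}\frac{y_iy_k}{1-\lambda_i\lambda_k}\asymp\delta^{-1}.
\]
Now \eqref{normal} gives \eqref{surface} and the order of $\|\Gamma(0)\|$.

For the volume element, consider the quadratic form $u\mapsto\|u/\chi\|_2^2$ on polynomials of degree less than $N$. In the basis $\chi/(z-\lambda_i)$ its matrix has entries $(1-\lambda_i\lambda_k)^{-1}$. By Cauchy's formula its determinant is
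\[
\prod_{i<k}(\lambda_i-\lambda_k)^2\Big/\prod_{i,k}(1-\lambda_i\lambda_k).
\]
Relative to the monomials, this basis has determinant $\pm\prod_{i<k}(\lambda_i-\lambda_k)$. In the monomial basis the form therefore has determinant $\prod_{i,k}(1-\lambda_i\lambda_k)^{-1}\asymp\delta^{-\ell^2}$. It occurs $m$ times in \eqref{normal}. Multiplying by the two Jacobians gives the density
\[
\delta^{-m\ell^2/2}\,\delta^{\ell(\ell-1)/2}\,\delta^{\ell-1}=\delta^{-b}.
\]

Let $m=1$, and put $\lambda=(1-\delta)(\tau+i\sqrt{1-\tau^2})$. Then $|\dot\lambda|^2\asymp\dot\delta^2+\dot\tau^2$, and the map is a diffeomorphism because the roots are simple. When only $\delta$ and $\tau$ vary,
\[
g=\Big\|\frac{\dot\lambda}{z-\lambda}+\frac{\dot{\bar\lambda}}{z-\bar\lambda}\Big\|_2^2=\frac{2|\dot\lambda|^2}{1-|\lambda|^2}+2\,\mathrm{Re}\,\frac{\dot\lambda^2}{1-\lambda^2}.
\]
Here $\delta\le1-|\lambda|^2\le2\delta\le\frac14$, and $|1-\lambda^2|\ge1$ because $\mathrm{Re}\,\lambda^2<0$. This gives \eqref{surface} with $\ell=1$. The two roots near the circle are uniformly separated, so $\Gamma(0)\asymp\delta^{-1}$.
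\end{proof}

Both lower bounds rest on the following form of the length--area inequality.

\begin{lemma}\label{lem:la}
Let $k\ge2$, $b\in\R$ and $\delta_1>0$, and let $\mathcal Z\subset\R^{k-1}$ be open. Let $\varrho\in[0,\infty)$ and $H\in[1,\infty]$ be measurable functions on $(0,\delta_1)\times\mathcal Z$. Suppose that
\[
\int_0^{\delta_1}\varrho\,\delta^{-1/2}d\delta=\infty\ \text{ for almost every }\zeta,\qquad\iint\varrho^kH^{1-k}\delta^{-b}\,d\delta\,d\zeta<\infty .
\]
Then $\int_0^{\delta_1}H\delta^{\beta/2-1}d\delta=\infty$ for almost every $\zeta$, where $\beta=(k+2b-2)/(k-1)$.
\end{lemma}

\begin{proof}
Fix $\zeta$. We may assume that $H<\infty$ for almost every $\delta$, since otherwise there is nothing to prove. As $\beta/2-1=(b-k/2)/(k-1)$, H\"older's inequality gives
\[
\int\varrho\,\delta^{-1/2}d\delta\le\Big(\int\varrho^kH^{1-k}\delta^{-b}d\delta\Big)^{1/k}\Big(\int H\delta^{\beta/2-1}d\delta\Big)^{(k-1)/k}.
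\]
For almost every $\zeta$ the left side is infinite and the first factor on the right is finite.
\end{proof}

In the next two proofs $\delta_1\in(0,\delta_0]$ is arbitrary. We use the decreasing weight $w(t)=\{(2+t)\log(2+t)\}^{-1}$, which satisfies
\begin{equation}\label{weight}
\int_0^\infty w(t)\,dt=\infty,\qquad\int_{\R^k}w(|x|)^k\,dx<\infty\quad(k\ge2).
\end{equation}
We also use the following observation. A pre-parameterization maps each set $\{|x|\le t\}\times\mathcal E$ onto a compact subset of $\PP$, on which the roots are bounded away from the circle. Hence all preimages of $\theta(\delta,\zeta)$ tend to infinity as $\delta\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
We need three standard facts about o-minimal structures \cite[Chapters 3, 4, 6 and 7]{vdd}.
\begin{itemize}
\item[(O1)] A definable family of nonempty sets has a definable selection.
\item[(O2)] A definable map on a subset of the plane is $C^1$ on a definable open set that omits only a null part of its domain. A definable null set in the plane meets all but finitely many lines $\tau=\text{constant}$ in a finite set.
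\item[(O3)] If all fibres of a definable map are discrete, then their cardinalities have a common finite bound.
\end{itemize}
Since $\mathcal I$ and $\theta(\delta,\zeta)$ are rational, $\kappa_F(\theta(\delta,\zeta))$ is definable, and hence measurable.

\emph{Step 1: a section of least norm.} Fix all coordinates of $\zeta$ except $\tau$. Write $s=(\delta,\tau)$ for a point of the resulting rectangle, with $\delta<\delta_1$. By Fubini's theorem, for almost every choice of the fixed coordinates, $\theta(s)$ lies in the image of $F$ for almost every $s$. It suffices to prove the divergence for such a choice and almost every $\tau$.

By (O1), select definably a preimage $(\sigma(s),\epsilon(s))$ of $\theta(s)$ that has least norm and satisfies $\kappa(\sigma(s),\epsilon(s))\le2\kappa_F(\theta(s))$. Put $h=|\sigma|$. By (O2) there is a definable open set $\mathcal O$ of full measure in the rectangle on which $\sigma$ and $h$ are $C^1$ and $\epsilon$ is locally constant. Give the rectangle the metric $g$, and let $|dh|_g$ be the norm of the differential of $h$. On $\mathcal O$ define
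\[
H=\kappa(\sigma,\epsilon)^{1/2},\qquad\varrho=w(h)\,|dh|_g .
\]
Elsewhere put $H=1$ and $\varrho=0$.

\emph{Step 2: length.} For all but finitely many $\tau$, the point $(\delta,\tau)$ lies in $\mathcal O$ for all small $\delta$. Also $h\to\infty$ as $\delta\to0$. By \eqref{surface}, $w(h)|\partial_\delta h|\lesssim\varrho\,\delta^{-1/2}$. So \eqref{weight} gives $\int_0^{\delta_1}\varrho\,\delta^{-1/2}d\delta=\infty$ for these $\tau$.

\emph{Step 3: a pointwise inequality.} Let $s\in\mathcal O$ with $H(s)<\infty$, so that $H=\mu_1/\mu_d$ with $\mu_d>0$. Restrict $F(\cdot,\epsilon(s))$ to the affine space through $\sigma(s)$ spanned by the $d$ leading eigenvectors of the information. This restriction has a local $C^1$ inverse, whose differential at $\theta(s)$ has norm $1/\mu_d$ as a map from the Fisher metric to the Euclidean one. The inverse supplies a preimage of each nearby parameter, and $h$ is the least norm of any preimage. Hence, for each tangent vector $u$,
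\[
h(s+tu)\le h(s)+|t|\,g(u)^{1/2}/\mu_d+o(t).
\]
It follows that $|dh|_g\le1/\mu_d$.

Let $\nu_1\ge\nu_2$ be the singular values of $D\sigma$, from the metric $g$ to the Euclidean metric. Since $h=|\sigma|$, we have $\nu_1\ge|dh|_g$. Differentiating $F(\sigma(s),\epsilon(s))=\theta(s)$ gives $\nu_2\ge1/\mu_1$. Thus
\begin{equation}\label{pointwise}
|dh|_g^2/H\le|dh|_g/\mu_1\le\nu_1\nu_2 .
\end{equation}
The inequality between the outer terms is trivial when $H=\infty$.

\emph{Step 4: area.} By \eqref{surface}, the area element $dA$ of $g$ is $\asymp\delta^{-\ell}d\delta\,d\tau$. Let $\sigma_{ik}=(\sigma_i,\sigma_k)$ denote a pair of coordinates of $\sigma$. The Cauchy--Binet formula gives
\[
\nu_1\nu_2\,dA=\Big\{\sum_{i<k}(\det D\sigma_{ik})^2\Big\}^{1/2}d\delta\,d\tau\le\sum_{i<k}|\det D\sigma_{ik}|\,d\delta\,d\tau .
\]
On the definable set where $\det D\sigma_{ik}\ne0$, the map $\sigma_{ik}$ has discrete fibres. By (O3) it is at most $M$-to-one there, for some finite $M$. Since $w(h)\le w(|\sigma_{ik}|)$, inequality \eqref{pointwise} and the change of variables formula give
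\begin{align*}
\iint\varrho^2H^{-1}\delta^{-\ell}d\delta\,d\tau&\lesssim\sum_{i<k}\iint_{\mathcal O}w(|\sigma_{ik}|)^2\,|\det D\sigma_{ik}|\,d\delta\,d\tau\\
&\le\tbinom r2M\int_{\R^2}w(|x|)^2dx<\infty .
\end{align*}
Lemma~\ref{lem:la} with $k=2$ and $b=\ell$ has $\beta=2\ell$. As $H^2\le2\kappa_F$, it proves \eqref{diverge} with upper limit $\delta_1$. Apply this to a sequence $\delta_1\to0$. The last assertion follows because $\delta^{-1}\log^{-3/2}(1/\delta)$ is integrable at zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Put $\sigma(\delta,\zeta)=F^{-1}(\theta(\delta,\zeta))$. This map is injective, and its singular values from the metric $g$ to the Euclidean metric are the numbers $1/\mu_i$. Let $H=\mu_1/\mu_d$ and $\varrho=w(|\sigma|)/\mu_d$. On every ray $|\sigma|\to\infty$ and $w(|\sigma|)|\partial_\delta\sigma|\lesssim\varrho\,\delta^{-1/2}$. So the first hypothesis of Lemma~\ref{lem:la} holds. Moreover,
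\[
\varrho^dH^{1-d}=\frac{w(|\sigma|)^d}{\mu_1^{d-1}\mu_d}\le\frac{w(|\sigma|)^d}{\mu_1\cdots\mu_d}.
\]
The integral of the right side against the volume element of $g$ is at most $\int_{\R^d}w(|x|)^ddx<\infty$. The lemma therefore applies with $k=d$ and the value of $b$ in Proposition~\ref{prop:rays}, and it gives $\beta=\beta_\ell$.

Clearly $\beta_1>1$. With $c=\binom{m+1}2$ and $d=mN+c$,
\[
(d-1)(2\beta_N-N)=N\{(m-2)N+2m-1-c\}+2c .
\]
Since $N\ge m\ge2$, the expression in braces is at least $(m+1)(m-2)/2\ge0$. Hence $\beta_N>N/2$.
\end{proof}

The next proof uses the Daleckii--Krein formula \cite[Theorem V.3.3]{bhatia}. Let $A$ be symmetric with eigenvalues $t_i$, and let $\varphi$ be $C^1$. In an orthonormal eigenbasis of $A$, the derivative of $\varphi(A)$ has entries
\begin{equation}\label{dk}
\frac{\varphi(t_i)-\varphi(t_k)}{t_i-t_k}\,\dot A_{ik},
\end{equation}
where the quotient means $\varphi'(t_i)$ if $t_i=t_k$.

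\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the bijection.} This step is classical \cite{mvk,dgk}, and we recall it to fix the normalization. The Yule--Walker equations identify $\PP$ analytically with the set of positive definite block Toeplitz matrices $\Gamma_p$; see \cite{whittle63} and \cite[Theorem~4.1]{rml}. Let $C_j$ and $D_j$ be the forward and backward prediction error variances of order $j$. The conditional covariance of $(X_t,X_{t-j})$ given the intermediate observations is
\[
\Omega_j=\begin{pmatrix}C_{j-1}&\Delta_j\\\Delta_j'&D_{j-1}\end{pmatrix}.
\]
A matrix $\Gamma_{j-1}>0$ determines $C_{j-1}$, $D_{j-1}$ and $\Delta_j-\Gamma(j)$. Given it, $\Gamma_j>0$ if and only if $\Omega_j>0$.

Put $Y=\frac12\log\Gamma(0)$ and $L_0=R_0=e^Y$, and define recursively
\begin{gather*}
P_j=L_{j-1}^{-1}\Delta_j(R_{j-1}^{-1})',\qquad S_j=(1_m-P_jP_j')^{1/2},\qquad T_j=(1_m-P_j'P_j)^{1/2},\\
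L_j=L_{j-1}S_j,\qquad R_j=R_{j-1}T_j .
\end{gather*}
Taking Schur complements in $\Omega_j$ shows inductively that $C_j=L_jL_j'$ and $D_j=R_jR_j'$, and that $\Omega_j>0$ if and only if $\|P_j\|<1$. Define $W_j$ by $\tanh\hat W_j=\hat P_j$. Then $\sech\hat W_j=\diag(S_j,T_j)$, and $\theta\mapsto(Y,W_1,\ldots,W_p)$ is an analytic diffeomorphism onto $\R^d$.

Let $a_{j,t}$ be $L_j^{-1}$ times the error in predicting $X_t$ from its $j$ predecessors. Let $b_{j,t}$ be $R_j^{-1}$ times the error in predicting $X_{t-j}$ from its $j$ successors. Then $a_{0,t}=b_{0,t}=e^{-Y}X_t$, and
\begin{equation}\label{lattice}
S_ja_{j,t}=a_{j-1,t}-P_jb_{j-1,t-1},\qquad T_jb_{j,t}=b_{j-1,t-1}-P_j'a_{j-1,t}.
\end{equation}
Since $\exp(-\hat W)=\cosh\hat W\,(1_{2m}-\tanh\hat W)$, this is the recursion of the algorithm. Thus $a_p(z)=L_p^{-1}\Phi(z)$ and $\Sigma=L_pL_p'$, and $F_*$ is the inverse of the diffeomorphism above. It is built from arithmetic and exponentials of symmetric matrices, so it has a closed form.

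From now on let $\theta\in\PP_\ell(\delta,K)$. Put $\gamma=\|\Gamma(0)\|$ and $\Xi(z)=\Phi(z)^{-1}L_p$. Then $f=\Xi\,\Xi^*$, and
\begin{equation}\label{E}
g=\tfrac12\|E\|_2^2,\qquad E=\Xi^{-1}\dot f\,(\Xi^{-1})^*=\Xi^{-1}\dot\Xi+(\Xi^{-1}\dot\Xi)^*.
\end{equation}

\emph{Step 2: the largest eigenvalue.} Using $P_j'S_j=T_jP_j'$, rewrite \eqref{lattice} as
\[
a_{j-1,t}=S_ja_{j,t}+P_jb_{j-1,t-1},\qquad b_{j,t}=T_jb_{j-1,t-1}-P_j'a_{j,t}.
\]
Stack $b_{0,t},\ldots,b_{p-1,t}$ into a vector $\xi_t$. These equations and $b_{0,t}=a_{0,t}$ give
\[
\xi_t=\mathsf A\xi_{t-1}+\mathsf Ba_{p,t},\qquad X_t=\mathsf C\xi_t,\qquad\mathsf C=[e^Y,0,\ldots,0].
\]
The entries of $\mathsf A$ and $\mathsf B$ are fixed polynomials in the entries of the contractions $P_j$, $S_j$ and $T_j$. Applying \eqref{dk} to $\tanh$, $\sech$ and $\exp$ gives
\[
|\dot{\mathsf A}|+|\dot{\mathsf B}|\lesssim|\dot x|,\qquad\|\mathsf C\|=\gamma^{1/2},\qquad|\dot{\mathsf C}|\le\gamma^{1/2}|\dot x| .
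\]
The vector $\xi_t$ is an orthonormalization of $(X_t,\ldots,X_{t-p+1})$. Hence it has identity covariance, $\|\mathsf A\|\le1$, and the eigenvalues of $\mathsf A$ are the roots $\lambda_i$. Put $Q(z)=(1_N-z\mathsf A)^{-1}$. Then $\Xi=\mathsf CQ\mathsf B$, $\|Q\mathsf B\|_2^2=N$, and
\[
\Xi^{-1}\dot\Xi=L_p^{-1}\big\{\Phi\,\dot{\mathsf C}\,Q\mathsf B+(\Phi\mathsf CQ)(z\dot{\mathsf A}\,Q\mathsf B+\dot{\mathsf B})\big\}.
\]
For $k\ge p$, the coefficient of $z^k$ in $\Phi\mathsf CQ$ is
\[
\mathsf C\mathsf A^k-\sum_{j=1}^p\Phi_j\mathsf C\mathsf A^{k-j}=\mathbb E[Z_{t+k}\xi_t']=0 .
\]
So $\Phi\mathsf CQ$ is a polynomial of degree less than $p$, and its coefficients are $\lesssim\gamma^{1/2}$ in norm. It follows that $g\le2\|\Xi^{-1}\dot\Xi\|_2^2\lesssim\gamma|\dot x|^2$. This is the upper bound in \eqref{twosided}.

If $m=1$, then $\Xi=L_p/\det(1_N-z\mathsf A)$ and $\log L_p=Y-\sum_j\log\cosh W_j$. Therefore
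\[
\dot\Xi/\Xi=\dot L_p/L_p+z\tr(Q\dot{\mathsf A}),\qquad g\lesssim(1+\|Q\|_2^2)\,|\dot x|^2 .
\]
We bound $Q$ by an argument of Davies and Simon \cite{ds}. On the circle, $Q+Q^*=Q(2\cdot1_N-z\mathsf A-\bar z\mathsf A')Q^*\ge0$. In a unitary Schur basis of $\mathsf A$, the matrix $Q$ is triangular with diagonal entries $(1-z\lambda_i)^{-1}$. The $2\times2$ principal minors of $Q+Q^*$ then give $|Q_{ik}|^2\le4|Q_{ii}||Q_{kk}|$. Hence $\|Q\|_2^2\lesssim\sum_i(1-|\lambda_i|^2)^{-1}\le N/\delta$, and $g\lesssim\delta^{-1}|\dot x|^2$.

\emph{Step 3: relative changes of covariances.} Let $\eta=\sup_{|z|=1}\|E(z)\|$. We claim that
\begin{equation}\label{eta}
\eta^2\lesssim g/\delta .
\end{equation}
Indeed, $E=L_p^{-1}\dot\Sigma(L_p^{-1})'-J-J^*$ with $J=L_p^{-1}\dot\Phi\Phi^{-1}L_p$. By \eqref{fisher}, the first term has squared norm at most $2g$, and $\|J\|_2^2\le g$. Each entry of $J/z$ has the form $u(z)/\prod_i(1-\lambda_iz)$ with $\deg u<N$. This space of functions has the orthonormal Takenaka--Malmquist basis
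\[
\frac{(1-|\lambda_k|^2)^{1/2}}{1-\lambda_kz}\prod_{i<k}\frac{z-\bar\lambda_i}{1-\lambda_iz},\qquad k=1,\ldots,N .
\]
Each basis function has squared modulus at most $2/\delta$ on the circle. By the Cauchy--Schwarz inequality, $\sup|J|^2\le2Ng/\delta$, which proves \eqref{eta}.

By \eqref{E}, $-\eta f\le\dot f\le\eta f$. Integrating over the circle gives
\begin{equation}\label{loewner}
-\eta\,\Omega\le\dot\Omega\le\eta\,\Omega
\end{equation}
for $\Omega=\Gamma_p$. The same holds for the covariance $\Omega=\Pi\Gamma_p\Pi'$ of any regression residual formed from $(X_t,\ldots,X_{t-p})$. The reason is that the normal equations give $\dot\Pi\Gamma_p\Pi'=0$, so that $\dot\Omega=\Pi\dot\Gamma_p\Pi'$. In particular \eqref{loewner} holds for $\Gamma_{p-1}$, $\Gamma(0)$, $C_j$, $D_j$ and $\Omega_j$.

\emph{Step 4: the factors $L_j$ and $R_j$.} Put $G_j=L_j^{-1}\dot L_j$, with the conventions $L_{-1}=1_m$ and $S_0=e^Y$. By \eqref{loewner}, the matrix $G_j+G_j'=L_j^{-1}\dot C_j(L_j^{-1})'$ has operator norm at most $\eta$. The matrix $\dot S_j=S_jG_j-G_{j-1}S_j$ is symmetric. In an orthonormal eigenbasis of $S_j$, with eigenvalues $s_i>0$, this symmetry reads
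\[
(s_i+s_k)(G_j)_{ik}=s_k(G_j+G_j')_{ik}+s_k(G_{j-1})_{ik}-s_i(G_{j-1})_{ki}.
\]
Thus $|G_j|\le|G_j+G_j'|+2|G_{j-1}|$. Since $G_{-1}=0$, we get $|L_j^{-1}\dot L_j|\lesssim\eta$ for all $j$. The same argument gives $|R_j^{-1}\dot R_j|\lesssim\eta$.

\emph{Step 5: the smallest eigenvalue.} For $t_1,t_2>0$, the divided difference $\psi=(\log t_1-\log t_2)/(t_1-t_2)$ satisfies
\begin{equation}\label{logs}
\psi\sqrt{t_1t_2}\le1,\qquad\psi\max(t_1,t_2)\le1+|\log(t_1/t_2)| .
\end{equation}
In an eigenbasis of $\Omega$, a matrix lying between $\pm\eta\Omega$ has $(i,k)$ entry of modulus at most $\eta\sqrt{t_it_k}$, where the $t_i$ are the eigenvalues of $\Omega$. Applying \eqref{dk} and the first inequality of \eqref{logs} to $2Y=\log\Gamma(0)$ gives $|\dot Y|\lesssim\eta$.

Next let $\mathsf L=\diag(L_{j-1},R_{j-1})$ and $\mathsf G=\mathsf L^{-1}\dot{\mathsf L}$, and put
\[
\Upsilon=\mathsf L^{-1}\Omega_j(\mathsf L^{-1})'=1_{2m}+\tanh\hat W_j .
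\]
Then $\log\Upsilon=\hat W_j-\log\cosh\hat W_j$, and the last term is block diagonal. So $W_j$ is the upper right block of $\log\Upsilon$. The ratio of the extreme eigenvalues of $\Upsilon$ is $\exp(2\|W_j\|)$. We have
\[
\dot\Upsilon=\mathsf L^{-1}\dot\Omega_j(\mathsf L^{-1})'-(\mathsf G\Upsilon+\Upsilon\mathsf G').
\]
The first term lies between $\pm\eta\Upsilon$, so it contributes $O(\eta)$ to the derivative of $\log\Upsilon$. By Step~4, the second has entries $\lesssim\eta\max(t_i,t_k)$ in an eigenbasis of $\Upsilon$. Hence \eqref{dk} and \eqref{logs} give
\[
|\dot W_j|\lesssim(1+\|W_j\|)\,\eta .
\]
Finally,
\[
K^{-m}\le\det\Sigma=\det\Gamma(0)\prod_{i=1}^p\det S_i^2\le\gamma^m\sech^2\|W_j\| ,
\]
so that $1+\|W_j\|\lesssim\log(2/\delta)$. With \eqref{eta}, this proves the lower bound in \eqref{twosided}.

If $m=1$, then $L_{j-1}=R_{j-1}$ and $\mathsf G$ is a multiple of the identity. The second term of $\dot\Upsilon$ then contributes only $-2\mathsf G$ to the derivative of $\log\Upsilon$, and no logarithm is lost.
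\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} gives the upper bounds on $\alpha_\ell(F_*)$. For the lower bound, suppose that $F$ has a closed form and $\alpha_\ell(F)<\alpha<2\ell$, where $\ell=1$ if $m=1$. Take $K$ from Proposition~\ref{prop:rays}. For all large $k$ we have $\kappa_F\le2^{k\alpha}$ almost everywhere on $\PP_\ell(2^{-k},K)$. This set contains $\theta(\delta,\zeta)$ whenever $2^{-k}\le\delta\le2^{1-k}$. The ray coordinates preserve null sets, so $\kappa_F(\theta(\delta,\zeta))\lesssim\delta^{-\alpha}$ for almost all $(\delta,\zeta)$ with $\delta$ small. The integral in \eqref{diverge} then converges at zero for almost every $\zeta$, contradicting Theorem~\ref{thm:closed}.

For $m=1$ and general $\ell$, note that $\alpha_\ell(F)\ge\alpha_1(F)\ge2$. The assertion about diffeomorphisms follows in the same way from Theorem~\ref{thm:smooth}.
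\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:varma}]
(a) Put $\Phi=1_m$ in \eqref{varma} and transpose the matrix inside the first norm. This gives the first term of \eqref{fisher} for $(\Theta',\Sigma^{-1})$. The second term is invariant under $\Sigma\mapsto\Sigma^{-1}$.

(b) The information is again rational in the parameters, because its entries are obtained by solving Stein equations. For fixed invertible $\Theta$, the functions $\Theta^{\pm1}$ are bounded on the circle. When $\dot\Theta=0$, the form \eqref{varma} is therefore comparable to \eqref{fisher}, and \eqref{surface} holds with constants depending on $\Theta$. The proof of Theorem~\ref{thm:closed} treats one surface at a time. It uses nonsingularity of $\mathcal I$ only at points where $\mu_d>0$, and there it is automatic. So the proof applies with $\Theta$ among the fixed coordinates.

(c) On the stated set, $g^{1/2}\asymp\|\dot\Theta-\dot\Phi\Phi^{-1}\Theta\|_2+|\dot\Sigma|$, and $|\dot\Theta|^2\le Kg$. By the triangle inequality, $g$ is comparable to the sum of the form \eqref{fisher} and $|\dot\Theta|^2$. On the compact set, $|\dot\Theta|$ is comparable to the speed of the moving average pre-parameters. The claim now follows from Theorem~\ref{thm:upper}.
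\end{proof}

\end{document}
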